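\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\spec}{\operatorname{sp}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}}

\title{Transient growth at regular spectral boundaries of free non-Hermitian sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

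\begin{document}
\maketitle

\begin{abstract}
The spectral boundary of a non-normal matrix fixes the exponential rate of its linear dynamics, but it does not say what happens at the threshold of stability. We study this question for $\mathbf A+\mathbf B$, with $\mathbf A$ deterministic and $\mathbf B$ rotationally invariant. The limit $N\to\infty$ is taken first, so that the matrix becomes a sum $X$ of two free operators. We assume that the mean square resolvent of each summand diverges at its spectrum, that the summands have no large atoms, and that the pair lies outside two explicit degenerate families. We then prove that $\|e^{tX}\|\sim\sqrt{e\kappa t}\,e^{\lambda t}$, where $\lambda$ is the largest real part in the spectrum and $\kappa>0$ is explicit. When the rightmost point is unique and the boundary is curved there, the large singular values of $e^{tX}$ have a universal limit law. Corresponding formulas hold at regular boundaries of both types found by Bousseyroux and Potters. When the outer boundary is one regular curve, we also obtain the asymptotically optimal constant in von Neumann's inequality for polynomials of large degree in $X$.
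\end{abstract}

Bousseyroux and Potters~\cite{BP} proposed two equations, called type~1 and type~2, for the spectral boundaries of $\mathbf M=\mathbf A+\mathbf B$. One of their motivations is stability: the system $\dot\xi=(\mathbf M-\lambda)\xi$ becomes unstable when $\lambda$ falls below the rightmost edge. For a normal matrix nothing more needs to be said, since the propagator has norm one at the threshold. A non-normal matrix can amplify some initial conditions enormously, and its eigenvalues do not tell by how much~\cite{TE}. We show that for free sums this amplification obeys a universal law, and that its constant can be read off at the edge.

Earlier results fall into two groups. (i) The \emph{average} initial condition is described by the second moment of the propagator. Chalker and Mehlig~\cite{CM} predicted that at the threshold it decays like $t^{-1/2}$ for Gaussian matrices. Erd\H os, Kr\"uger and Renfrew proved this for independent entries and for elliptic correlations~\cite{EKR1,EKR2}; see also~\cite{Feng,SD} for recent work on covariance spectra near instability and on large powers of Ginibre matrices. (ii) The \emph{worst} initial condition is described by the operator norm. The sharp results that we know of concern bi-invariant matrices, whose limits are the $R$-diagonal operators. If $b$ is $R$-diagonal and not unitary, and $\|b\|_2=1$, then $\|b^n\|^2\sim e(\|b\|_4^4-1)n$ by the work of Larsen~\cite{Larsen} and Kargin~\cite{Kargin}. Kemp and Speicher~\cite{KS} proved upper bounds of the same order in several variables, and Haagerup, Kemp and Speicher~\cite{HKS} found the blow-up of the resolvent norm of $b$. These arguments use the symmetry in an essential way. For example, the law of $|b^n|^2$ is a free multiplicative convolution power of that of $|b|^2$.

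No such reduction is available for a general sum. Our main tool is an energy inequality in the free product (Lemma~\ref{lem:energy}), which gives upper bounds with the exact constant. The matching lower bounds come from an expansion of mixed moments of resolvents over planar graphs.

Throughout, $(\mathcal M,\tau)$ is the free product of two tracial von Neumann algebras $\cA$ and $\cB$. We write $\|x\|_k=\tau(|x|^k)^{1/k}$, and $\spec(x)$ for the spectrum. As in~\cite{BP},
\[
\g_a(x)=\tau\big((x-a)^{-1}\big),\qquad h_a(x)=\|(x-a)^{-1}\|_2^2,\qquad x\notin\spec(a).
\]
The link with matrices is the theorem of Collins and Male~\cite{CMale}. Suppose that the pair $(\mathbf A_N,\mathbf B_N)$ converges strongly, with individual limits $a\in\cA$ and $b\in\cB$, and that $\mathbf U$ is Haar unitary. For fixed $t$, the norm and the singular value moments of $\exp t(\mathbf A_N+\mathbf U\mathbf B_N\mathbf U^*)$ then converge almost surely to those of $e^{t(a+b)}$. All our results concern the limit operator. We make no claim about times that grow with $N$.

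\section{Main results}

The two types of boundary can be treated together through a factorization of the kind used by Lehner~\cite{Lehner}.

\begin{definition}[Factorization]
A factorization of $X\in\mathcal M$ on an open subset of $\C$ consists of holomorphic functions $\alpha,u$ with values in $\cA$ and $\beta,v$ with values in $\cB$, such that $\alpha,\beta$ are invertible and
\begin{equation}\label{eq:fact}
\alpha(z)\,(z-X)\,\beta(z)=1-u(z)v(z),\qquad \tau(u(z))=\tau(v(z))=0 .
\end{equation}
We set
\[
\Phi(z,z')=\tau\big(u(z)u(z')^*\big)\,\tau\big(v(z)v(z')^*\big),\qquad
\Psi(z,z')=\tau\big(u(z)u(z')\big)\,\tau\big(v(z)v(z')\big),
\]
and $\Phi(z)=\Phi(z,z)$.
\end{definition}

For $X=a+b$ with $a\in\cA$ and $b\in\cB$, there are two basic cases.
\begin{itemize}
\item \textbf{Type 1.} Suppose that holomorphic functions $x(z),y(z)$ satisfy $\g_a(x)=\g_b(y)=:g\ne0$ and $z=x+y-1/g$. Then \eqref{eq:fact} holds with
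\begin{equation}\label{eq:type1}
\alpha=g^{-1}(x-a)^{-1},\qquad \beta=(y-b)^{-1},\qquad u=\alpha-1,\qquad v=g^{-1}\beta-1 .
\end{equation}
The equation $\Phi(z)=1$ reads $1/h_a(x)=1/|g|^2-1/h_b(y)$. This is the type~1 equation of~\cite{BP}, with the transforms of $b$ written out as in~\cite[Result~4]{BP1}.
\item \textbf{Type 2.} Suppose that $\g_b$ vanishes identically near $y=z-\tau(a)$. Then \eqref{eq:fact} holds with
\begin{equation}\label{eq:type2}
\alpha=1,\qquad u=a-\tau(a),\qquad \beta=v=(y-b)^{-1}.
\end{equation}
The equation $\Phi(z)=1$ reads $\tau(aa^*)-|\tau(a)|^2=1/h_b(y)$, which is the type~2 equation of~\cite{BP}.
\end{itemize}

\begin{definition}[Regular edge]
Given a factorization, a regular edge is a finite union $\Gamma$ of disjoint compact arcs and closed curves in $\{\Phi(z)=1\}$ such that, for all $z,z'\in\Gamma$,
\[
\nabla\Phi(z)\neq0,\qquad \Psi(z,z')\ne1,\qquad \Phi(z,z')\ne1\ \text{ if } z\ne z'.
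\]
We denote by $\nu$ the unit normal that points into $\{\Phi<1\}$.
\end{definition}

A regular edge lies in $\spec(X)$, and the side $\{\Phi<1\}$ lies outside $\spec(X)$ (Appendix~\ref{app:prelim}). At a point $z\in\Gamma$, multiply $u$ and $v$ by reciprocal positive numbers so that $\|u\|_2=\|v\|_2=1$. Put $\gamma_u=\tau(u^2)$ and $\theta_u=\tau(u^2u^*)$, and likewise for $v$. Define
\begin{equation}\label{eq:V}
V=\|u\|_4^4+\|v\|_4^4-2+2\Re\frac{2\theta_u\theta_v+\gamma_v\theta_u^2+\gamma_u\theta_v^2}{1-\gamma_u\gamma_v},
\end{equation}
\begin{equation}\label{eq:kappa}
m=\|\alpha\|_2^2\|\beta\|_2^2,\qquad \ell=\tfrac12|\nabla\Phi|,\qquad w=\frac m\ell,\qquad \kappa=\frac{mV}{\ell^3}.
\end{equation}
We will see that $V\ge0$.

Our first result makes no assumption on the edge itself. Let $\pi_a$ be the upper limit of $|\g_a(x)|^2/h_a(x)$ as $|\g_a(x)|\to\infty$, with $\pi_a=0$ if $\g_a$ is bounded. For normal $a$, the number $\pi_a$ is at most the mass of the largest atom. We consider the following conditions.
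\begin{itemize}
\item[(H1)] $h_a(x)\to\infty$ as $x$ approaches $\spec(a)$, and $h_b(y)\to\infty$ as $y$ approaches $\spec(b)$.
\item[(H2)] $\pi_a+\pi_b<1$.
\item[(H3)] The operators $a,b$ do not both satisfy a polynomial equation of degree two. They are also not both normal with spectra contained, respectively, in two circles or in two parallel lines (which may coincide).
\end{itemize}

\begin{result}\label{res1}
Let $a\in\cA$ and $b\in\cB$ be non-scalar and satisfy \textup{(H1)--(H3)}, and let $X=a+b$. Let $\lambda$ and $r$ be the maxima of $\Re z$ and of $|z|$ on $\spec(X)$, and let $K_\lambda$ and $K_r$ be the sets where they are attained. Each of these sets lies in a regular edge, and $\kappa>0$ on both. As $t,n\to\infty$,
\begin{equation}\label{eq:main}
\|e^{tX}\|\sim\Big(e\,t\,\max_{K_\lambda}\kappa\Big)^{1/2}e^{\lambda t},
\qquad
\|X^n\|\sim\Big(\frac{e\,n}{r}\,\max_{K_r}\kappa\Big)^{1/2}r^n .
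\end{equation}
If $K_\lambda$ is a single point at which the edge has curvature $c_\Gamma>0$, then for every integer $k\ge1$,
\begin{equation}\label{eq:mainmom}
\tau\big(|e^{t(X-\lambda)}|^{2k}\big)\sim\frac{k^{k-3/2}}{k!}\,\frac{w\,(\kappa t)^{k-1}}{2\sqrt{\pi c_\Gamma t}},
\end{equation}
where $w$ and $\kappa$ are evaluated at that point.
\end{result}

\begin{remarks}
\item The case $k=1$ of \eqref{eq:mainmom} is the Chalker--Mehlig law for these sums. Thus the squared norm of an average initial condition decays like $t^{-1/2}$, while the largest squared amplification at time $t$ grows like $t$.
\item Let $\mu_t$ be the law of $|e^{t(X-\lambda)}|^2/(\kappa t)$. By \eqref{eq:mainmom}, the measure $2\kappa w^{-1}\sqrt{\pi c_\Gamma}\,t^{3/2}\,x\,\mu_t(dx)$ converges weakly to a probability measure on $[0,e]$ that does not depend on $a$ or $b$. In particular, a fraction of order $t^{-3/2}$ of all directions is amplified by a factor of order $\sqrt t$.
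\item Some condition like (H3) is necessary: if $a$ and $b$ are Hermitian, then $\|e^{tX}\|=e^{\lambda t}$.
\end{remarks}

Result~\ref{res1} follows from a local statement, which also covers inner boundaries and does not need (H1)--(H3). Let $f$ be holomorphic near $\spec(X)$, with $\max_{\spec(X)}|f|=1$, and let $K=\{z\in\spec(X):|f(z)|=1\}$. We say that $f$ \emph{peaks on} $\Gamma$ if $K\subset\Gamma$, no endpoint of $\Gamma$ belongs to $K$, and $\partial_\nu|f|>0$ on $K$. Below, $t$ runs over the integers, or over the reals if $f$ has a holomorphic logarithm.

\begin{result}\label{res2}
Let $X\in\mathcal M$ have a factorization with a regular edge $\Gamma$, and let $f$ peak on $\Gamma$. Then
\begin{equation}\label{eq:norm}
\lim_{t\to\infty}\frac1t\,\|f(X)^t\|^2=e\,\max_K\,\kappa|f'|,
\end{equation}
and for every integer $k\ge1$,
\begin{equation}\label{eq:mom}
\tau\big(|f(X)^t|^{2k}\big)=\frac{k^{k-1}}{k!}\,t^{k-1}\int_\Gamma|f|^{2kt}\Big((\kappa|f'|)^{k-1}+o(1)\Big)\,w\,\frac{|dz|}{2\pi}.
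\end{equation}
\end{result}

The same constant measures the failure of von Neumann's inequality on the spectrum, and the size of the resolvent $R(z)=(z-X)^{-1}$.

\begin{result}\label{res3}
Let $X\in\mathcal M$ have a factorization with a regular edge $\Gamma$.
\begin{itemize}
\item[\textup{(a)}] Suppose that $\Gamma$ is a Jordan curve, that $\nu$ points outwards, and that no point of $\spec(X)$ lies outside $\Gamma$. Let $\phi$ map the exterior of $\Gamma$ conformally onto $\{|z|>1\}$, with $\phi(\infty)=\infty$. Then, with $F$ ranging over the nonzero polynomials of degree at most $n$,
\[
\lim_{n\to\infty}\frac1n\,\sup_F\frac{\|F(X)\|^2}{\max_{\spec(X)}|F|^2}=e\,\max_\Gamma\,\kappa|\phi'| .
\]
\item[\textup{(b)}] For every $z\in\Gamma$, we have $d^3\,\|R(z+d\nu)\|^2\to\frac{27}{32}\kappa(z)$ as $d\downarrow0$.
\end{itemize}
\end{result}

\begin{remarks}
\item For the outer edge of an $R$-diagonal operator, (b) is the main theorem of~\cite{HKS}.
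\item The proof of (b) shows that $2d\,\|R(z+d\nu)\|_2^2\to w$ and $(2d)^4\|R(z+d\nu)\|_4^4\to w\kappa$. Hence $w$ and $\kappa$ depend only on $X$, $z$ and $\nu$, and not on the factorization.
\end{remarks}

Section~\ref{sec:models} checks the hypotheses for the standard ensembles, and Section~\ref{sec:examples} computes one example of each type. The proofs of the three results are in the appendices.

\section{Model ensembles}\label{sec:models}

If $a$ is normal with law $\mu$, the Cauchy--Schwarz inequality gives
\[
|\g_a(x)|\le\mu\big(\{\zeta:|\zeta-x|<\rho\}\big)^{1/2}h_a(x)^{1/2}+1/\rho\qquad(\rho>0).
\]
This proves the bound on $\pi_a$ stated above. By Fatou's lemma, (H1) holds for $a$ as soon as $\int|x-\zeta|^{-2}\mu(d\zeta)=\infty$ for every $x\in\spec(a)$. Table~\ref{tab} lists the limits of the ensembles used in~\cite{BP}. For its first row, see~\cite[(2.17)]{EKR2} and~\cite{BL}.

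\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|}
\hline
Ensemble & Reason for (H1) & $\pi$\\
\hline
Elliptic with parameter $\varrho$; Ginibre if $\varrho=0$ & $h=|\g|^2/(1-|\g|^2)$, with $x=1/\g+\varrho\g$ & $0$\\
Haar unitary & $h=1/\big||x|^2-1\big|$ & $0$\\
Two rings, $0<r_1<r_2$ & $h=\frac12\sum_j1/\big||x|^2-r_j^2\big|$ & $0$\\
Wishart, aspect ratio at most $1$ & density vanishes at most like a square root & $0$\\
Normal, $j$ equally weighted eigenvalues & every spectral point is an atom & $\le 1/j$\\
\hline
\end{tabular}
\caption{Conditions (H1) and (H2) for the standard ensembles.}\label{tab}
\end{table}

Result~\ref{res1} therefore applies to the airplane wing, the samoussa, the Eye of Sauron and the deformed two rings of~\cite{BP}.

A bi-invariant summand admits a simpler factorization. A nonzero $R$-diagonal $b$ has the $*$-distribution of $u_0b_0$, where $b_0$ is a copy of $b$ and $u_0$ is a Haar unitary, with $a,u_0,b_0$ $*$-free. Let $a,u_0$ generate $\cA$ and let $b_0$ generate $\cB$. For $z\notin\spec(a)$, take
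\begin{equation}\label{eq:bi}
\alpha=(z-a)^{-1},\qquad\beta=1,\qquad u=\alpha u_0,\qquad v=b_0 .
\end{equation}
Then $\Phi(z)=\|b\|_2^2\,h_a(z)$, and $\Psi,\theta_u,\theta_v$ vanish. On the edge we get
\begin{equation}\label{eq:bikappa}
w=\frac{h_a^2}{|\partial_zh_a|},\qquad
\kappa=\frac{h_a^4}{|\partial_z h_a|^3}\left(\frac{\|(z-a)^{-1}\|_4^4}{h_a^2}+\frac{\|b\|_4^4}{\|b\|_2^4}-2\right).
\end{equation}
In particular, for $a=0$ and $b$ circular (the Ginibre limit), the unit circle is a regular edge with $w=\kappa=1$.

\section{Examples}\label{sec:examples}

\subsection{The tip of the lemniscate}

\begin{proposition}
Let $a$ be Hermitian with law $\frac12(\delta_1+\delta_{-1})$, and let $b$ be $R$-diagonal and $*$-free from $a$, with $\|b\|_2=1$. Then
\[
\|e^{t(a+b)}\|^2\sim\frac{16\,\big(4\|b\|_4^4-1\big)}{81\sqrt3}\;e\,t\;e^{2\sqrt3\,t}.
\]
\end{proposition}

\begin{remarks}
\item Haar unitary noise and Ginibre noise give the same boundary~\cite{BL,BP}, and by \eqref{eq:mom} and \eqref{eq:bikappa} the same mean decay. The worst case distinguishes them: the norm is asymptotically $\sqrt{7/3}$ times larger for Ginibre noise.
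\end{remarks}

\begin{proof}
By \eqref{eq:bi}, the spectrum lies in $\{|z^2-1|^2\le|z|^2+1\}$, hence in $\{|z|\le\sqrt3\}$. At $z=\sqrt3$ we have $h_a=1$, $\partial_zh_a=-3\sqrt3/4$ and $\|(z-a)^{-1}\|_4^4=7/4$. So a short arc through this point is a regular edge, and $e^{z-\sqrt3}$ peaks on it. Apply \eqref{eq:norm} and \eqref{eq:bikappa}.
\end{proof}

\subsection{The pupil of the Eye of Sauron}

\begin{proposition}
Let $X=\sigma a_0+b$, where $a_0$ is elliptic with $\|a_0\|_2=1$ and $\tau(a_0^2)=\varrho\in[-1,1]$, and $b$ is a Haar unitary $*$-free from $a_0$. Let $0<\sigma<1$ and $r_-=\sqrt{1-\sigma^2}$. Then
\[
\|X^{-n}\|^2\sim e\,n\,\sigma^2\big(1+(1+2|\varrho|)r_-^2\big)\,r_-^{-2n-4}.
\]
\end{proposition}

\begin{remarks}
\item The type~2 boundary $|z|=r_-$ does not depend on $\varrho$, but the amplification that it produces does.
\end{remarks}

\begin{proof}
The factorization \eqref{eq:type2} holds for $|z|<1$, with $\Phi(z,z')=\sigma^2/(1-z\bar z')$ and $\Psi=0$. Hence $|z|=r_-$ is a regular edge on which $f=r_-/z$ peaks. There $m=\sigma^{-2}$ and $\ell=r_-\sigma^{-2}$. The normalized elements are $u=a_0$ and $v=\sigma(z-b)^{-1}$. We have $\|u\|_4^4=2$, $\theta_u=0$, $\gamma_u=\varrho$ and $\gamma_v=0$. Since $|v|^2$ is the Poisson kernel at $z$, we get $\|v\|_4^4=(1+r_-^2)/\sigma^2$ and $\theta_v=-\bar z/\sigma$. Thus $\kappa=\sigma^2(1+r_-^2+2\varrho\Re z^2)/r_-^3$, and \eqref{eq:norm} gives the claim.
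\end{proof}

\appendix
\section{Appendices}

\subsection{Preliminaries}\label{app:prelim}

Fix a factorization and a regular edge $\Gamma$. A prime on $\alpha,\beta,u,v$, and on $W,G,R$ below, means evaluation at $z'$.

\paragraph{The resolvent.}
By~\cite[Proposition~4.1]{HL}, a product of two $*$-free centered elements has spectral radius equal to the product of their $2$-norms. So $W=uv$ has spectral radius $\Phi(z)^{1/2}$. When $\Phi(z)<1$, it follows that $z\notin\spec(X)$ and
\[
R=\beta G\alpha,\qquad G=(1-W)^{-1}=\sum_{j\ge0}W^j .
\]
Split $\alpha$ and $\beta$ into their traces and centered parts. Reduced words of different types are orthogonal, so when $\Phi(z),\Phi(z')<1$,
\begin{equation}\label{eq:two}
\tau(RR'^*)=\frac{\tau(\alpha\alpha'^*)\,\tau(\beta\beta'^*)}{1-\Phi(z,z')} .
\end{equation}
In particular $\|R(z)\|_2\to\infty$ as $\Phi(z)\uparrow1$, and so $\Gamma\subset\spec(X)$.

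Near $\Gamma$, we multiply $u$ and $v$ by reciprocal smooth positive functions so that $\|u\|_2=\|v\|_2$. This does not change $W$, $\Phi$ or $\Psi$.

\paragraph{Contours.}
On $\Gamma$ we have $\nu\,\partial_z\Phi=-\ell$. Parametrize $\Gamma$ by arclength, $s\mapsto z(s)$, with tangent $i\nu$. Given a smooth function $\epsilon>0$ on $\Gamma$, let $\Gamma_t$ be the curve $z_t(s)=z(s)+\epsilon\nu/t$. Then $1-\Phi(z_t(s))=2\ell\epsilon/t+O(t^{-2})$, and for large $t$,
\begin{equation}\label{eq:gap}
|1-\Phi(z,z')|\ge c\,\big(t^{-1}+|z-z'|\big),\qquad z,z'\in\Gamma_t .
\end{equation}
The term $t^{-1}$ comes from $|\Phi(z,z')|^2\le\Phi(z)\Phi(z')$. The term $|z-z'|$ then follows from $\partial_z\Phi\neq0$ for nearby points, and from compactness for the others.

\paragraph{A projection.}
Let $H=L^2(\mathcal M)$. Let $p$ be the projection onto the closed span of the reduced words whose first letter is in $\cA$, and let $q=1-p$. Then
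\begin{equation}\label{eq:pq}
qxq=\tau(x)q\quad(x\in\cA),\qquad pyp=\tau(y)p\quad(y\in\cB).
\end{equation}
These relations are symmetric under $(\cA,p)\leftrightarrow(\cB,q)$. They remain true with operator coefficients, if $\tau$ is replaced by $E=\mathrm{id}\otimes\tau$.

\paragraph{The constant $V$.}
Let $u\in\cA$ and $v\in\cB$ be centered, with $\|u\|_2=\|v\|_2=1$ and $\gamma_u\gamma_v\ne1$. Let $c_1,c_2$ solve
\begin{equation}\label{eq:c}
c_1=\theta_v+\gamma_vc_2,\qquad c_2=\theta_u+\gamma_uc_1,
\end{equation}
and put
\[
D_u=u^*u-1+\bar c_1u^*-\bar c_2u,\qquad D_v=v^*v-1+\bar c_2v^*-\bar c_1v .
\]
By \eqref{eq:c}, $D_u$ is orthogonal to $u$. Hence $\|D_u\|_2^2=\|u\|_4^4-1+2\Re(c_1\theta_u)+|c_1|^2-|c_2|^2$. Adding the same formula for $D_v$ and comparing with \eqref{eq:V} gives
\begin{equation}\label{eq:V2}
V=\|u\|_4^4+\|v\|_4^4-2+2\Re(c_1\theta_u+c_2\theta_v)=\|D_u\|_2^2+\|D_v\|_2^2 .
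\end{equation}

\subsection{An energy inequality}

The next lemma turns two Lyapunov inequalities into a norm bound. Certificates of this general kind appear in the bounded real lemma of control theory and in the formulas of~\cite{Lehner99,PvH} for norms of free operators. What matters here is the exact constant $V$.

\begin{lemma}\label{lem:energy}
Fix $\eta>0$ and centered elements $u_0\in\cA$, $v_0\in\cB$ with $\|u_0\|_2=\|v_0\|_2=1$ and $\gamma_{u_0}\gamma_{v_0}\ne1$. Define $V$ from $u_0,v_0$. Let $\cK$ be a Hilbert space, and let
\[
u\in B(\cK)\bar\otimes\cA,\quad v\in B(\cK)\bar\otimes\cB,\quad \alpha\in B(\C,\cK)\bar\otimes\cA,\quad \beta\in B(\cK,\C)\bar\otimes\cB,
\]
with $Eu=Ev=0$ and $1-uv$ invertible. Suppose that $\delta>0$ and that $P,Q\in B(\cK)$ satisfy $\eta\le P,Q\le1$ and
\begin{equation}\label{eq:lyap}
E[uvPv^*u^*+\alpha\alpha^*]\le(1-\delta)P,\qquad E[v^*u^*Quv+\beta^*\beta]\le(1-\delta)Q .
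\end{equation}
Then
\[
\delta\,\|\beta(1-uv)^{-1}\alpha\|^2\le V+o(1)
\]
as $\|u-u_0\|+\|v-v_0\|+\|\alpha\|+\|\beta\|+\delta\to0$, uniformly in the other data.
\end{lemma}

\begin{proof}
Write $\|x\|_S^2=\langle x,Sx\rangle$, with inner products linear in the second variable. Take a unit vector $\xi\in H$. Let $\psi=(1-uv)^{-1}\alpha\xi$ and $\chi=v\psi$, so that $\psi=u\chi+\alpha\xi$. Put
\[
x_1=p\psi,\qquad y_1=q\psi,\qquad x_2=q\chi,\qquad y_2=p\chi,\qquad\zeta=uy_2+\alpha\xi .
\]
Then $\psi=ux_2+\zeta$. By \eqref{eq:pq}, $y_1=q\zeta$ and $y_2=pvy_1$.

\emph{Step 1: the vectors $y_1,y_2$.} Let $P_2=E[vPv^*]$ and $P_1=E[uP_2u^*+\alpha\alpha^*]$. Both equal $P+o(1)$. By freeness and \eqref{eq:lyap}, $P_1\le(1-\delta)P$. Define
\begin{equation}\label{eq:r}
r_1=y_1-Pv^*P_2^{-1}y_2,\qquad r_2=y_2-P_2u^*P_1^{-1}y_1,\qquad r_0=\xi-\alpha^*P_1^{-1}y_1 .
\end{equation}
Expanding the squares with \eqref{eq:pq} gives
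\[
\|r_1\|^2_{P^{-1}}=\|y_1\|^2_{P^{-1}}-\|y_2\|^2_{P_2^{-1}},\qquad
\|r_2\|^2_{P_2^{-1}}+\|r_0\|^2=1+\|y_2\|^2_{P_2^{-1}}-\|y_1\|^2_{P_1^{-1}} .
\]
We add these identities and use $P_1^{-1}-P^{-1}\ge\delta P^{-1}\ge\delta$. This yields $\|r_0\|\le1$ and
\begin{equation}\label{eq:budget}
\|r_1\|^2+\|r_2\|^2+\delta\|y_1\|^2\le1+o(1).
\end{equation}
From \eqref{eq:pq} and \eqref{eq:r} we also get
\begin{equation}\label{eq:orth}
pr_1=0,\qquad pvr_1=0,\qquad qr_2=0,\qquad qur_2=-q\alpha r_0=o(1).
\end{equation}

\emph{Step 2: the vectors $x_1,x_2$.} Let $Q_2=E[u^*Qu]$ and $Y=v^*Q_2v+\beta^*\beta$, so that $EY\le(1-\delta)Q$. Computing $\|\psi\|_Q^2$ and $\|\psi\|_Y^2$ in two ways each, we find
\begin{align*}
\|x_1\|_Q^2+\|y_1\|_Q^2&=\|x_2\|_{Q_2}^2+2\Re\langle x_2,u^*Q\zeta\rangle+\|\zeta\|_Q^2,\\
\|x_2\|_{Q_2}^2+\|y_2\|_{Q_2}^2+\|\beta\psi\|^2&=\|x_1\|_{EY}^2+2\Re\langle x_1,Yy_1\rangle+\|y_1\|_Y^2 .
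\end{align*}
For any $C_1,C_2\in B(\cK)$, computing $\langle\psi,C_1y_2\rangle$ and $\langle\chi,C_2y_1\rangle$ in two ways gives
\[
\langle x_1,C_1y_2\rangle=\langle x_2,u^*C_1y_2\rangle+\langle\zeta,C_1y_2\rangle,\qquad
\langle x_2,C_2y_1\rangle=\langle x_1,v^*C_2y_1\rangle+\langle vy_1,C_2y_1\rangle .
\]
Add the first two identities and twice the real parts of the last two. We obtain
\begin{equation}\label{eq:energy}
\|\beta\psi\|^2+\delta\|x_1\|_Q^2\le2\Re\langle x_1,F_1\rangle+2\Re\langle x_2,F_2\rangle+S,
\end{equation}
where
\begin{align*}
F_1&=(Y+v^*C_2)y_1-C_1y_2,\\
F_2&=(u^*Qu+u^*C_1)y_2-C_2y_1+u^*Q\alpha\xi,\\
S&=\|\zeta\|_Q^2+\|y_1\|_Y^2-\|y_1\|_Q^2-\|y_2\|_{Q_2}^2+2\Re\langle\zeta,C_1y_2\rangle+2\Re\langle vy_1,C_2y_1\rangle .
\end{align*}

\emph{Step 3: the cross terms.} We choose $C_1,C_2$ to solve
\[
C_1=E[(Y+v^*C_2)Pv^*]\,P_2^{-1},\qquad C_2=E[(u^*Qu+u^*C_1)P_2u^*]\,P_1^{-1}.
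\]
This linear system on $B(\cK)^2$ differs in norm by $o(1)$ from the invertible system $C_1=\bar\theta_{v_0}Q+\bar\gamma_{v_0}C_2$, $C_2=\bar\theta_{u_0}Q+\bar\gamma_{u_0}C_1$. So it has a solution, and $C_j=\bar c_jQ+o(1)$ by \eqref{eq:c}.

Use \eqref{eq:r} to substitute for $y_1$ in $F_1$ and for $y_2$ in $F_2$. By the choice of $C_1,C_2$, the terms in $y_2$ cancel exactly in $pF_1$, and the terms in $y_1$ cancel exactly in $qF_2$. With \eqref{eq:orth}, what remains is
\begin{align*}
pF_1&=p(Y+v^*C_2)r_1=Q\,pD_{v_0}r_1+o(1),\\
qF_2&=q(u^*Qu+u^*C_1)r_2+qu^*Q\alpha\xi=Q\,qD_{u_0}r_2+o(1).
\end{align*}
By \eqref{eq:pq}, $\|pD_{v_0}\|=\|D_{v_0}\|_2$ and $\|qD_{u_0}\|=\|D_{u_0}\|_2$. Moreover,
\[
\|x_2\|_Q\le\|vx_1\|_Q+\|vy_1\|_Q\le(1+o(1))\|x_1\|_Q+O(\delta^{-1/2}).
\]
Put $\rho^2=\|r_1\|^2+\|r_2\|^2$. By the Cauchy--Schwarz inequality, \eqref{eq:V2} and $\eta\le Q\le1$, the two cross terms in \eqref{eq:energy} add up to at most
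\[
2\|x_1\|_Q\big(\sqrt V\rho+o(1)\big)+O(\delta^{-1/2})\le\delta\|x_1\|_Q^2+\frac{V\rho^2+o(1)}\delta .
\]

\emph{Step 4: the term $S$.} By \eqref{eq:r} and \eqref{eq:budget}, up to errors $o(\delta^{-1/2})$ we have
\[
y_2=u_0^*y_1,\qquad y_1=v_0^*y_2,\qquad \zeta=u_0u_0^*y_1,\qquad vy_1=v_0v_0^*y_2 .
\]
By \eqref{eq:pq}, it follows that $\|y_2\|_Q^2=\|y_1\|_Q^2+o(1/\delta)$, and that
\[
S=\Big(\|u_0\|_4^4+\|v_0\|_4^4-2+2\Re\big(\bar c_1\bar\theta_{u_0}+\bar c_2\bar\theta_{v_0}\big)\Big)\|y_1\|_Q^2+o(1/\delta)\le V\|y_1\|^2+o(1/\delta).
\]
Thus \eqref{eq:energy} gives $\delta\|\beta\psi\|^2\le V(\rho^2+\delta\|y_1\|^2)+o(1)$, and \eqref{eq:budget} finishes the proof.
\end{proof}

As a first application, take $\cK=\C$, $P=Q=1$ and $\delta=(1-\Phi(z))/3$. Rescale $\alpha(z)$ and $\beta(z)$ so that their squared $2$-norms equal $2\delta$. Then \eqref{eq:lyap} holds with equality. As $z$ tends to a point of $\Gamma$ within $\{\Phi<1\}$, we get
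\begin{equation}\label{eq:resup}
\|R(z)\|^2\le\frac{27}4\,\frac{mV+o(1)}{(1-\Phi(z))^3}.
\end{equation}

\subsection{The upper bound for contour integrals}

For $I\subset\Gamma$ and a measurable function $F$ with $|F|\le1$, set
\[
T_I=\frac1{2\pi}\int_IF(s)\,R(z_t(s))\,ds .
\]

\begin{proposition}\label{prop:upper}
As $t\to\infty$, uniformly in $F$,
\begin{equation}\label{eq:upper}
\|T_\Gamma\|^2\le t\,\Big(\max_\Gamma\frac{\kappa}{2\epsilon}+o(1)\Big).
\end{equation}
If $I_1,\dots,I_J$ are fixed disjoint closed subarcs or components of $\Gamma$, then
\begin{equation}\label{eq:max}
\Big\|\sum_jT_{I_j}\Big\|=\max_j\|T_{I_j}\|+o(\sqrt t).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: short arcs.} Let an arc $I$ shrink to a point $z_0\in\Gamma$ while $t\to\infty$, at arbitrary rates. We show that
\begin{equation}\label{eq:short}
\|T_I\|^2\le t\Big(\frac{\kappa(z_0)}{2\epsilon(z_0)}+o(1)\Big).
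\end{equation}
Take $\cK=L^2(I)$, and let $u,v$ act by multiplication by their values at $z_t(s)$. Let $\alpha$ be the map $\xi\mapsto\alpha(z_t(\cdot))\xi$, and let $\beta$ be the map $\psi\mapsto\int_IF(s)\beta(z_t(s))\psi(s)\,ds$. Both maps have norm $o(1)$, and $2\pi T_I=\beta(1-uv)^{-1}\alpha$. Put $\delta=2\ell(z_0)\epsilon(z_0)/t$, so that $\Phi(z_t(s))=1-\delta+o(\delta)$ on $I$.

We regard functions of $z=z_t(s)$ and $z'=z_t(s')$ as integral kernels. The map $\mathcal T(P)=E[uvPv^*u^*]$ multiplies kernels by $\Phi(z,z')$, and $\mathcal T(1)=1-\delta+o(\delta)$. The operator $\Sigma=E[\alpha\alpha^*]$ has kernel $\tau(\alpha(z)\alpha(z')^*)$. Define kernels
\[
\widehat\Phi=\frac{\Phi(z,z')}{\sqrt{\Phi(z)\Phi(z')}},\qquad \Pi=\frac{\tau(\alpha(z)\alpha(z')^*)}{1-\rho\widehat\Phi},\qquad\text{where }\rho=1-\delta^2 .
\]
By the Schur product theorem, $\Pi\ge0$.

The kernel $\widehat\Phi$ is Hermitian and equals $1$ on the diagonal. Its $s$-derivative on the diagonal is therefore $-i\ell_t(s)$, with $\ell_t=\ell+O(1/t)$ real. If $\omega$ is a primitive of $\ell_t$, then $\widehat\Phi=1-i(\omega(s)-\omega(s'))+O(|s-s'|^2)$. Hence
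\[
\Pi(s,s')=\frac{\|\alpha(z)\|_2\,\|\alpha(z')\|_2}{1-\rho+i\rho(\omega(s)-\omega(s'))}+O(1).
\]
Convolution with $(1-\rho+i\rho\omega)^{-1}$ has norm $2\pi/\rho$ on $L^2(\mathbb R,d\omega)$, and a bounded kernel on $I$ has norm $O(|I|)$. Changing variables from $s$ to $\omega$, we get
\[
0\le\Pi\le2\pi\|\alpha(z_0)\|_2^2/\ell(z_0)+o(1).
\]

The pointwise product $\widehat\Phi\,\Pi$ is the kernel of $(\Pi-\Sigma)/\rho$. So $\mathcal T(\Pi)=(1-\delta)(\Pi-\Sigma)+o(\delta)$ in operator norm. For fixed $\eta>0$, it follows that
\[
\mathcal T(\Pi+\eta)+(1-\delta)\Sigma=(1-\delta)(\Pi+\eta)+o(\delta)\le(1-\tilde\delta)(\Pi+\eta)
\]
for some $\tilde\delta\sim\delta$. Divide by $L_\alpha=2\pi\|\alpha(z_0)\|_2^2/\ell(z_0)+2\eta$. This gives the first inequality of \eqref{eq:lyap}, with $\tilde\delta$ in place of $\delta$, with $P=(\Pi+\eta)/L_\alpha$, and with $\alpha$ multiplied by $\sqrt{(1-\delta)/L_\alpha}$.

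The second inequality is obtained in the same way, with $\overline{\Phi(z,z')}$ in place of $\Phi(z,z')$. The kernel of $E[\beta^*\beta]$ carries the extra factor $\overline{F(s)}F(s')$, which preserves positivity and does not increase norms. Lemma~\ref{lem:energy} now gives $4\pi^2\|T_I\|^2\le L_\alpha L_\beta(V+o(1))/\delta$. Letting $\eta\to0$ proves \eqref{eq:short}.

This argument did not use \eqref{eq:fact}, so it also applies with $\alpha=\beta=1$. By compactness, $G_F=\int_\Gamma F(s)G(z_t(s))\,ds$ therefore satisfies $\|G_F\|=O(\sqrt t)$.

\emph{Step 2: $\|G_Fp\|=O(\log t)$.} By \eqref{eq:pq}, $Wp=pWp$ and $pW'^*Wp=\Phi(z,z')p$. Hence
\[
(1-\Phi(z,z'))\,pG'^*Gp=pG'^*(1-W'^*W)Gp=p(G+G'^*-1)p .
\]
Divide by $1-\Phi(z,z')$ and integrate against $F(s)\overline{F(s')}$. By \eqref{eq:gap}, the integral of $|1-\Phi|^{-1}$ in either variable is $O(\log t)$. So the finite number $L=\sup_F\|G_Fp\|$ satisfies $L^2\le C(L+1)\log t$, and $L=O(\log t)$.

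\emph{Step 3: proof of \eqref{eq:max}.} Let $s\in I_i$ and $s'\in I_j$, with $i\ne j$. Put
\[
c=\frac{\tau(\alpha\alpha'^*)}{1-\Phi(z,z')},\qquad Z=\alpha\alpha'^*-c\,(1-WW'^*).
\]
By \eqref{eq:pq}, $qZq=0$, so $Z=pZ+qZp$. Therefore
\[
RR'^*=\beta\,\big[\,c\,(G+G'^*-1)+(Gp)ZG'^*+GqZ(G'p)^*\big]\,\beta'^* .
\]
The functions $\beta,\beta',c,Z$ are smooth in $(s,s')$ near $I_i\times I_j$, uniformly in $t$. So they have Fourier expansions there, for which the sums of the norms of the coefficients are bounded uniformly in $t$. We integrate term by term and use the bounds on $\|G_F\|$ and $\|G_Fp\|$. This gives $\|T_{I_i}T_{I_j}^*\|=O(\sqrt t\log t)$. The same argument, applied to $R^*=\alpha^*(1-v^*u^*)^{-1}\beta^*$ with $p$ and $q$ exchanged, gives the same bound for $T_{I_i}^*T_{I_j}$.

Thus $|\sum_jT_{I_j}|^{2k}=\sum_j|T_{I_j}|^{2k}+o(t^k)$ for each $k$. The norm of the sum on the right lies between $\max_j\|T_{I_j}\|^{2k}$ and $J$ times this number. Taking $2k$-th roots and letting $k\to\infty$ after $t\to\infty$ proves \eqref{eq:max}.

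\emph{Step 4: proof of \eqref{eq:upper}.} Cut $\Gamma$ into short arcs, labelled cyclically by $1,\dots,J$. Removing the arcs with a given label leaves a union of disjoint short arcs, to which \eqref{eq:short} and \eqref{eq:max} apply. The $J$ integrals obtained in this way add up to $(J-1)T_\Gamma$. Letting the mesh tend to zero gives \eqref{eq:upper} with an extra factor $J^2/(J-1)^2$, and $J$ is arbitrary.
\end{proof}

\subsection{Mixed moments of resolvents}

Place $1,\dots,2k$ at the vertices of a convex polygon. Call a simple graph on these vertices \emph{admissible} if its edges do not cross and join vertices of opposite parity. The maximal admissible graphs are the quadrangulations of the polygon, sides included; for $k=1$ this means the single edge. Each has $3k-2$ edges, and there are $N_k=\frac1{2k-1}\binom{3k-3}{k-1}$ of them. The numbers $N_k$ already appear in the $R$-diagonal case~\cite{HKS}.

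Let $z_1,\dots,z_{2k}$ be close to $\Gamma$, with $\Phi(z_i)<1$. Put $u_i=u(z_i)$ for odd $i$ and $u_i=u(z_i)^*$ for even $i$, and define $v_i$ likewise. Let
\[
\Delta_{ij}=1-\tau(u_iu_j)\tau(v_iv_j).
\]
For $i$ odd and $j$ even, $\Delta_{ij}=1-\Phi(z_i,z_j)$. For equal parities, $|\Delta_{ij}|=|1-\Psi(z_i,z_j)|$ is bounded away from zero.

\begin{lemma}\label{lem:graphs}
There are continuous functions $C_\cG$ on a neighborhood of $\Gamma^{2k}$ such that
\[
\tau\big(R(z_1)R(z_2)^*\cdots R(z_{2k-1})R(z_{2k})^*\big)=\sum_{\cG\text{ admissible}}C_\cG(z_1,\dots,z_{2k})\prod_{\{i,j\}\in\cG}\Delta_{ij}^{-1}.
\]
For every quadrangulation $\cG$ and every $z\in\Gamma$, we have $C_\cG(z,\dots,z)=m^kV^{k-1}$.
\end{lemma}

\begin{proof}
We use a triangular form of multiplicative subordination~\cite{BSTV}, which we derive directly. Let $n=2k$, and define the $n\times n$ matrices
\[
\sA=\operatorname{diag}(u_i)+\sum_{i\text{ odd}}\alpha(z_i)\alpha(z_{i+1})^*e_{i,i+1},\qquad
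\sB=\operatorname{diag}(v_i)+\sum_{i<n\text{ even}}\beta(z_i)^*\beta(z_{i+1})e_{i,i+1}.
\]
Let $Z=(1-\sA\sB)^{-1}\sA$. Expanding the geometric series shows that the moment equals $\tau(\beta(z_n)^*\beta(z_1)Z_{1n})$.

Let $\sx,\sy$ be strictly upper triangular scalar matrices, and put
\[
\tilde\sA=(\sA-\sx)(1-\sy\sA)^{-1},\qquad\tilde\sB=(\sB-\sy)(1-\sx\sB)^{-1},\qquad\tilde Z=(1-\sx\sB)Z-\sx .
\]
From $Z=\sA(1+\sB Z)$ we get $\tilde Z=\tilde\sA\big(1+(\sB-\sy)Z\big)=\tilde\sA(1+\tilde\sB\sx+\tilde\sB\tilde Z)$. Hence
\[
Z=(1-\sx\sB)^{-1}\Big[\sx+\sum_{l\ge0}(\tilde\sA\tilde\sB)^l\tilde\sA\,(1+\tilde\sB\sx)\Big].
\]
The series converges because $\tilde\sA\tilde\sB$ is triangular with diagonal entries $u_iv_i$, whose spectral radii are less than one. Suppose that $E\tilde\sA=E\tilde\sB=0$. Then the entries of $(\tilde\sA\tilde\sB)^l\tilde\sA$ are orthogonal to $\cB$, so the moment equals
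\begin{equation}\label{eq:momx}
\tau\big(\beta(z_n)^*\beta(z_1)\,[\sx+\sx\sB\sx+\cdots]_{1n}\big).
\end{equation}

The condition $E\tilde\sA=0$ reads $\sx=E\sA+\sum_{l\ge1}E[(\sA-\sx)(\sy\sA)^l]$, where the sum is finite. The condition $E\tilde\sB=0$ is symmetric. For $i<j$, these conditions take the form
\begin{equation}\label{eq:rec}
\sx_{ij}=\tau(u_iu_j)\,\sy_{ij}+A_{ij},\qquad \sy_{ij}=\tau(v_iv_j)\,\sx_{ij}+B_{ij}.
\end{equation}
Here $A_{ij}$ and $B_{ij}$ are polynomials in the entries of $\sx,\sy$, with continuous coefficients. In each monomial, the entries are indexed by proper subintervals of $[i,j]$ with disjoint interiors.

The determinant of \eqref{eq:rec} is $\Delta_{ij}$, so we can solve by induction on $j-i$. Absorb $\Delta_{ij}^{-1}$ into the coefficients when $j-i$ is even, and record it as an edge when $j-i$ is odd. Then $\sx_{ij}$ and $\sy_{ij}$ are sums over admissible graphs on $[i,j]$, and \eqref{eq:momx} gives the expansion.

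Now evaluate the coefficients at $z_1=\dots=z_n=z\in\Gamma$. For odd $j-i$ we have $\tau(u_iu_j)=\tau(v_iv_j)=1$. So a graph has the same coefficient in $\sx_{ij}$ and in $\sy_{ij}$, namely the coefficient in $A_{ij}+B_{ij}$ of that graph with the edge $\{i,j\}$ removed. For $j=i+1$, this coefficient is $\|\alpha\|_2^2$ if $i$ is odd and $\|\beta\|_2^2$ if $i$ is even.

Consider a quadrangulation of $[i,j]$ with $j-i\ge3$, and let $i<l<l'<j$ be the face next to the edge $\{i,j\}$. A monomial can produce the three other edges of this face only if its intervals tile $[i,j]$, with cuts in $\{l,l'\}$. The terms of $A_{ij}$ with this property are
\begin{equation}\label{eq:face}
\tau(u_iu_lu_{l'}u_j)\sy_{il}\sy_{ll'}\sy_{l'j}-\tau(u_{l'}u_j)\sx_{il}\sy_{ll'}\sy_{l'j}
+\tau(u_iu_{l'}u_j)\sy_{il'}\sy_{l'j}+\tau(u_iu_lu_j)\sy_{il}\sy_{lj}.
\end{equation}
For the same reason, the only relevant terms of $A_{il'}$ and $B_{il'}$ are $\tau(u_iu_lu_{l'})\sy_{il}\sy_{ll'}$ and $\tau(v_iv_lv_{l'})\sx_{il}\sx_{ll'}$.

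Suppose that $i$ is odd; the other case is its complex conjugate. Factor out the coefficients of the quadrangulations of $[i,l]$, $[l,l']$ and $[l',j]$. Then \eqref{eq:rec} on $[i,l']$ becomes \eqref{eq:c}, so $\sy_{il'}$ and $\sx_{il'}$ contribute $c_1$ and $c_2$. Similarly, $\sy_{lj}$ and $\sx_{lj}$ contribute $\bar c_1$ and $\bar c_2$. Hence \eqref{eq:face} contributes $\|u\|_4^4-1+2\Re(c_1\theta_u)$, and $B_{ij}$ contributes $\|v\|_4^4-1+2\Re(c_2\theta_v)$. By \eqref{eq:V2}, each face gives a factor $V$.

Finally, only the term $\sx_{1n}$ in \eqref{eq:momx} contains the edge $\{1,n\}$. The total coefficient is therefore $\|\alpha\|_2^{2k}\|\beta\|_2^{2k}V^{k-1}$.
\end{proof}

\subsection{Proof of the second result}\label{app:second}

Since $\Gamma\subset\spec(X)$, we have $|f|\le1$ on $\Gamma$. By analyticity, $K$ consists of finitely many points and closed components of $\Gamma$. Discarding parts of $\Gamma$ away from $K$ changes the integral in \eqref{eq:mom} by an exponentially small amount. So we may assume that each component of $\Gamma$ either lies in $K$ or is a short arc around one point of $K$. We may also assume that $f\ne0$ and $\partial_\nu|f|>0$ on $\Gamma$. On $K$, the tangential derivative of $|f|$ vanishes, so $\nu f'/f=|f'|$ there.

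Choose $\epsilon=|f|/(2|f'|)$, and put
\[
T=\frac1{2\pi i}\int_{\Gamma_t}f(z)^tR(z)\,dz .
\]
This choice gives
\begin{equation}\label{eq:fbound}
|f(z_t(s))|^t\le e^{1/2+O(1/t)}\,|f(z(s))|^t .
\end{equation}

\paragraph{Localization.}
We claim that $\|f(X)^t-T\|$ is exponentially small. Consider the collar $\{z+d\nu:z\in\Gamma,\ |d|\le d_0\}$, with $d_0$ small. Its part $d>0$ lies outside $\spec(X)$. We have $|f|<1$ on its side $d=-d_0$ and on its end segments.

The part of $\spec(X)$ that is not interior to the collar is compact, and $|f|<1$ on it. Cover it by finitely many small discs whose closures lie in $\{|f|<1\}$ and miss the side $d=d_0$. The boundary of the union of the collar and the discs is a Cauchy contour for $f(X)^t$. Apart from the side $d=d_0$, its contribution is exponentially small.

Now move the side $d=d_0$ to $\Gamma_t$. This adds parts of the end segments, where $|f|$ is bounded away from $1$ and $\|R\|=O(t^{3/2})$ by \eqref{eq:resup}. The claim follows. The rest of the proof concerns $T$, and uses only the values of $f$ near $\Gamma$.

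\paragraph{Moments.}
Let $\Lambda(t)=\int_\Gamma|f|^t\,ds$. By Laplace's method, $\Lambda(t)\sim Ct^{-\vartheta}$ with $C>0$ and $0\le\vartheta\le1/2$. Write $\tau(|T|^{2k})$ as an integral over $\Gamma_t^{2k}$, and insert Lemma~\ref{lem:graphs}. Suppose first that $k\ge2$.

A quadrangulation has $k-1$ independent cycles, and each of its edges lies on a cycle. So any other admissible graph becomes a forest after at most $k-2$ edges are deleted. By \eqref{eq:gap}, each deleted edge contributes $O(t)$, and each edge of the forest integrates to $O(\log t)$. Such a graph therefore contributes $O(t^{k-2}(\log t)^{2k}\Lambda(t))$.

For a quadrangulation, \eqref{eq:gap} and \eqref{eq:fbound} bound the integrand by
\[
C\,t^{3k-2}\,|f(z(s_1))|^t\prod_{i=1}^{2k}\big(1+t|z_i-z_{i+1}|\big)^{-1},\qquad z_{2k+1}=z_1 .
\]
The smallest of these $2k$ factors is at most the geometric mean of the others. So the product is bounded by a sum of products along paths, with exponent $2k/(2k-1)>1$. It follows that the region where some $|z_i-z_1|$ exceeds $L/t$ contributes at most $\eta_L\,t^{k-1}\Lambda(t)$, where $\eta_L\to0$ as $L\to\infty$. The region where $z(s_1)$ stays at a fixed distance from $K$ contributes an exponentially small amount.

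In the remaining region, evaluate $f,f',\ell,m,V$ at $z(s_1)$. Put $s_i=s_1+\omega_i/(t|f'|)$ and $\zeta_i=\frac12+\mathrm i\omega_i$, with $\omega_1=0$. For bounded $\omega_i$, as $t\to\infty$ and $z(s_1)$ approaches $K$,
\[
f(z_i)^t=f(z(s_1))^t\,e^{\zeta_i+o(1)},\qquad 1-\Phi(z_i,z_j)=\frac{\ell}{t|f'|}\big(\zeta_i+\bar\zeta_j+o(1)\big).
\]
The coefficient $C_\cG$, the edges and the change of variables together give the factor
\[
m^kV^{k-1}\Big(\frac{t|f'|}{\ell}\Big)^{3k-2}(t|f'|)^{-(2k-1)}=w\,(t\kappa|f'|)^{k-1}.
\]
What is left is an absolutely convergent integral over $\omega_2,\dots,\omega_{2k}$ that depends only on the graph. Hence
\begin{equation}\label{eq:Ak}
\tau(|T|^{2k})=U_k\,t^{k-1}\int_\Gamma|f|^{2kt}(\kappa|f'|)^{k-1}w\,\frac{ds}{2\pi}+o\big(t^{k-1}\Lambda(t)\big),
\end{equation}
where the number $U_k$ depends only on $k$.

For $k=1$, use \eqref{eq:two} and integrate by parts in $z_1$, writing $f^t=(f/(tf'))\,(f^t)'$. The boundary terms are exponentially small. The kernel \eqref{eq:two} is replaced by
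\[
\frac{C(z_1,z_2)}{t\,(1-\Phi(z_1,z_2))^2}+O\Big(\frac1{t\,|1-\Phi(z_1,z_2)|}\Big),
\]
where $C$ is continuous and $C(z,z)=m\ell/|f'|$ on $K$. The error term contributes $O(t^{-1}\Lambda(t)\log t)$. The main term is a cycle of length two, and the argument above gives \eqref{eq:Ak} for $k=1$ as well.

To find $U_k$, take $X$ circular and $f(z)=z$. Then $w=\kappa=1$ on the unit circle, by Section~\ref{sec:models}. By~\cite{Oravecz,Larsen},
\[
\tau(|X^n|^{2k})=\frac1{nk+1}\binom{nk+k}{k}\sim\frac{k^{k-1}}{k!}\,n^{k-1}.
\]
So $U_k=k^{k-1}/k!$. Since $\Lambda(t)$ and $\Lambda(2kt)$ have the same order, \eqref{eq:mom} follows.

\paragraph{Norm.}
We have $|dz_t/ds|=1+O(1/t)$. So \eqref{eq:upper} and \eqref{eq:fbound} give $\limsup\|T\|^2/t\le e\max_\Gamma\kappa|f'/f|$. The arcs around the isolated points of $K$ can be taken arbitrarily short. This proves the upper bound in \eqref{eq:norm}.

For the lower bound, \eqref{eq:max} allows us to assume that $\Gamma$ has one component. We use
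\[
\|T\|^2\ge\big(\tau(|T|^{2k})/\tau(|T|^2)\big)^{1/(k-1)} .
\]
If $K$ is a point, then \eqref{eq:Ak} shows that the right side, divided by $t$, tends to $(k^{-\vartheta}U_k)^{1/(k-1)}\kappa|f'|$. If $K=\Gamma$, it tends to $U_k^{1/(k-1)}$ times the $L^{k-1}$ norm of $\kappa|f'|$ for the probability measure proportional to $w\,ds$. Since $U_k^{1/(k-1)}\to e$, letting $k\to\infty$ proves \eqref{eq:norm}. \qed

\subsection{Proof of the third result}

(a) The curve $\Gamma$ is analytic, so $\phi$ extends conformally across it. Take $t=n$ and $\epsilon=1/(2|\phi'|)$. Let $F$ be a polynomial of degree at most $n$ with $|F|\le1$ on $\spec(X)$, and so on $\Gamma$. The maximum principle, applied to $F/\phi^n$, gives $|F|\le|\phi|^n\le e^{1/2+o(1)}$ on $\Gamma_n$. Since $\Gamma_n$ surrounds $\spec(X)$, the upper bound follows from \eqref{eq:upper}.

For the lower bound, let $F_n$ be the Faber polynomial, that is, the polynomial part of $\phi^n$ at infinity. The difference $F_n-\phi^n$ is a Cauchy integral of $\phi^n$ over a level curve of $|\phi|$ inside $\Gamma$. It therefore tends to zero uniformly on $\Gamma$, and $\max_{\spec(X)}|F_n|\to1$. Moreover, $(F_n-\phi^n)R=O(z^{-2})$ at infinity, so
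\[
F_n(X)=\frac1{2\pi i}\int_{\Gamma_n}\phi^nR\,dz .
\]
This is the operator $T$ of Appendix~\ref{app:second} for $f=\phi$. As shown there, $\|T\|^2/n\to e\max_\Gamma\kappa|\phi'|$.

(b) We have $1-\Phi(z+d\nu)\sim2\ell d$, so the upper bound is \eqref{eq:resup}. Lemma~\ref{lem:graphs}, with all points equal, gives
\[
\tau\big(|R(z+d\nu)|^{2k}\big)=\big(N_k\,w\,\kappa^{k-1}+o(1)\big)(2d)^{2-3k}.
\]
As in~\cite{HKS}, the lower bound follows from $\|R\|^{2k-2}\ge\tau(|R|^{2k})/\tau(|R|^2)$ and $N_k^{1/k}\to27/4$. \qed

\subsection{Proof of the first result}

We first explain the role of (H3).

\begin{lemma}\label{lem:nondeg}
Let $a,b$ be non-scalar and satisfy \textup{(H3)}. Suppose that $(\alpha,\beta,u,v)$ and $(\alpha',\beta',u',v')$ satisfy \eqref{eq:fact} for $X=a+b$ at the points $z$ and $z'$, with $\alpha,\beta,\alpha',\beta'$ invertible and $\Phi(z)=\Phi(z')=1$. Then $\Phi(z,z')\ne1$ if $z\ne z'$. Moreover, $\Psi(z,z')\ne1$ and $V>0$.
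\end{lemma}

\begin{proof}
Normalize $u,v,u',v'$ to have $2$-norm one. Multiplication from the algebraic tensor product $\cA\otimes\cB$ into $\mathcal M$ preserves $2$-norms, so it is injective. Thus \eqref{eq:fact} gives
\[
(z-a)\otimes1-1\otimes b=\alpha^{-1}\otimes\beta^{-1}-\alpha^{-1}u\otimes v\beta^{-1}.
\]
The left side is a tensor of rank two. Hence $\alpha^{-1}=L_1(a)$, $\alpha^{-1}u=L_2(a)$, $\beta^{-1}=L_3(b)$ and $v\beta^{-1}=L_4(b)$, where the $L_j$ are affine functions with
\[
L_1(\zeta)L_3(\zeta')-L_2(\zeta)L_4(\zeta')=z-\zeta-\zeta' .
\]
So the M\"obius map $\mu=L_2/L_1$ satisfies
\[
u=\mu(a),\qquad v=(1/\mu)(z-b).
\]
Let $\tilde\mu$ be the corresponding map at $z'$.

Suppose that $\Phi(z,z')=1$. Equality in the Cauchy--Schwarz inequality gives $u'=cu$ and $v'=v/c$ for a scalar $c$. By symmetry, we may assume that $a$ satisfies no quadratic equation. Then $\tilde\mu(a)=c\mu(a)$ forces $\tilde\mu=c\mu$. Hence $(1/\mu)(z'-b)=(1/\mu)(z-b)$, and so $z=z'$.

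Suppose that $\Psi(z,z')=1$. Now $u'=cu^*$ and $v'=v^*/c$, so $a$ and $b$ are normal. The anti-M\"obius map $S(\zeta)=\tilde\mu^{-1}(c\,\overline{\mu(\zeta)})$ fixes $\spec(a)$ pointwise, and $S+z-z'$ fixes $z-\spec(b)$ pointwise. If $S(\infty)\ne\infty$, both fixed point equations have the form $|\zeta|^2+A\zeta+B\bar\zeta+C=0$. Taking real parts places both spectra on circles. If $S(\infty)=\infty$, both equations have the form $\zeta-B\bar\zeta=\mathrm{const}$, with the same $B$. The spectra then lie on parallel lines. Both cases contradict (H3).

Suppose that $V=0$. By \eqref{eq:V2}, $D_u=D_v=0$. Taking Hermitian parts, with $c=(c_1-\bar c_2)/2$, we get
\[
|u+\bar c|^2=|v-c|^2=1+|c|^2 .
\]
In a finite von Neumann algebra every isometry is unitary. So $u$ and $v$ are normal, with spectra on two circles that are exchanged by $\zeta\mapsto1/\zeta$. Hence $a$ and $z-b$ are normal, with spectra on a common circle or line. This again contradicts (H3).
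\end{proof}

Let $\Omega$ be either $\{\Re z>\lambda\}$ or $\{|z|>r\}$, and let $K=\spec(X)\cap\partial\Omega$.

\paragraph{The factorization on $\Omega$.}
Let $g=\g_X$. It is the Cauchy transform of the Brown measure, a probability measure on $\spec(X)$~\cite{Brown}. So on $\Omega$ we have $\Re g>0$ in the first case and $\Re(zg)\ge1/2$ in the second. In particular, $g\ne0$ there.

Near infinity, the inverse of $\g_a$ is $\zeta\mapsto1/\zeta+\mathcal R_a(\zeta)$, where
\[
\mathcal R_a(\zeta)=\tau(a)+\tau\big((a-\tau(a))^2\big)\zeta+\cdots .
\]
The same holds for $b$. So for large $z$ the equations of type~1 have a solution $x,y$, with $\Phi(z)<1$. Expanding $R=\beta G\alpha$ in reduced words, we find that the conditional expectations onto $\cA$ and $\cB$ satisfy
\begin{equation}\label{eq:sub}
E_\cA R=(x-a)^{-1},\qquad E_\cB R=(y-b)^{-1},\qquad z=x+y-1/g .
\end{equation}
It follows that $x=(1+\tau(aR))/g$ and $y=(1+\tau(bR))/g$, and these formulas extend $x,y$ holomorphically to $\Omega$. The identities $(x-a)E_\cA R=(E_\cA R)(x-a)=1$, and those for $b$, persist by analytic continuation. So \eqref{eq:sub}, and with it the factorization \eqref{eq:type1}, holds on all of $\Omega$.

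By \eqref{eq:two}, the set $\{\Phi<1\}$ is open and closed in $\Omega$. Therefore $\Phi<1$ on $\Omega$, which means that
\[
\frac{|g|^2}{h_a(x)}+\frac{|g|^2}{h_b(y)}>1 .
\]
By (H2), $g$ is bounded on $\Omega$.

\paragraph{Continuation across $K$.}
Let $z_0\in K$. Choose $z_j\to z_0$ in $\Omega$ such that $x(z_j)\to x_0$ and $y(z_j)\to y_0$ on the Riemann sphere. The two limits cannot both be infinite, since then $z_j=1/g+O(1)$ would tend to infinity.

\emph{First case: $x_0$ and $y_0$ are finite.} From $(x-a)u=a-x+1/g$ we get $\|u\|_2\ge\|a-\tau(a)\|_2/\|x-a\|$. So $\|u\|_2$, and likewise $\|v\|_2$, is bounded below along the sequence. As $\Phi<1$, both are also bounded above. Thus $h_a(x)=|g|^2(1+\|u\|_2^2)$ and $h_b(y)$ are bounded. By (H1), $x_0\notin\spec(a)$ and $y_0\notin\spec(b)$. The same formula for $h_a$ shows that $g$ has a nonzero limit.

Hence \eqref{eq:type1} converges to a solution of \eqref{eq:fact} at $z_0$, with $\Phi(z_0)\le1$. Since $z_0\in\spec(X)$, we have $\Phi(z_0)=1$. The system
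\[
1/\g_a(x)=x+y-z,\qquad 1/\g_b(y)=x+y-z
\]
has Jacobian $\tau(u^2)\tau(v^2)-1$ in $(x,y)$, which is nonzero at $z_0$ by Lemma~\ref{lem:nondeg}. The implicit function theorem gives a local solution. By uniqueness it agrees with $(x,y)$ near $z_j$ for large $j$. So the factorization extends to a disc around $z_0$.

\emph{Second case: $x_0=\infty$.} Then $g\to0$. Replace $(u,v)$ by $(u/g,gv)$, which gives
\[
\alpha=\big(1+g(\mathcal R_a(g)-a)\big)^{-1},\qquad u=\alpha\,(a-\mathcal R_a(g)),\qquad\beta=(y-b)^{-1},\qquad v=\beta-g .
\]
Now $u\to a-\tau(a)\neq0$, so $\|v\|_2^2=h_b(y)-|g|^2$ is bounded. By (H1), $y_0\notin\spec(b)$. As before, the limit satisfies \eqref{eq:fact} with $\Phi(z_0)=1$. The right side of the equation $z=y+\mathcal R_a(\g_b(y))$ has derivative $1-\Psi(z_0,z_0)\ne0$ at $y_0$. So the factorization again extends to a disc around $z_0$. The case $y_0=\infty$ is symmetric, with $(g\alpha,\beta/g,gu,v/g)$ in place of $(\alpha,\beta,u,v)$.

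\paragraph{Regularity.}
Near $z_0$, the function $\Phi(z)=\|u(z)v(z)\|_2^2$ is subharmonic and real-analytic. It is less than $1$ on $\Omega$ and equals $1$ at $z_0$. By the maximum principle, this rules out $r=0$. Hopf's lemma then shows that $\nabla\Phi(z_0)\ne0$. Since $\Phi\le1$ on $\partial\Omega$, the normal $\nu(z_0)$ is the inner normal of $\Omega$.

Near $z_0$, the set $K$ is the zero set of $\Phi-1$ on $\partial\Omega$. Being compact, $K$ is therefore finite or the whole circle $|z|=r$. In the latter situation $|g|$ is bounded below near $K$. Only the first case above then occurs, and the local continuations agree on a thin annulus.

By Lemma~\ref{lem:nondeg}, the remaining conditions for a regular edge hold on $K$, and $\kappa>0$ there. If $K$ is the circle, take $\Gamma=K$. Otherwise let $\Gamma$ consist of short arcs of $\{\Phi=1\}$ around the points of $K$. The conditions persist on these arcs, by continuity and because $\partial_z\Phi\neq0$.

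The function $f=e^{z-\lambda}$, respectively $f=z/r$, peaks on $\Gamma$. So \eqref{eq:main} follows from \eqref{eq:norm}. Finally, if $K_\lambda$ is a single point with curvature $c_\Gamma>0$, Laplace's method gives
\[
\int_\Gamma e^{2kt(\Re z-\lambda)}\,ds\sim\sqrt{\frac{\pi}{k\,c_\Gamma\,t}},
\]
and \eqref{eq:mainmom} follows from \eqref{eq:mom}. \qed

\end{document}
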